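# A short proof that influence maximization is NP-hard for user-centered diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagnier, Gaussier and Kawala proved that influence maximization is NP-hard for their user-centered diffusion model RUC, and hence for its time-decaying extension DRUC. Their proof encodes set cover in an auxiliary network. We give a proof of a few lines that needs no auxiliary network. When all the weights of the model are zero, the influence of $\kappa$ users at any finite horizon $T\ge1$ has an immediate upper bound, which in RUC is attained exactly by the dominating sets. The same argument shows that, for RUC with any fixed weights and any fixed finite horizon, finding an optimal set is NP-hard on cubic planar graphs.

**Keywords:** Information diffusion, Influence maximization, NP-hardness

## 1. Introduction

One use of a diffusion model is to decide which users should first receive a piece of content so that it spreads as widely as possible. This is the influence maximization (IM) problem. Lagnier, Gaussier and Kawala [1] studied it for their *Reinforced User-Centered* (RUC) model, in which a user relays a content with a probability that depends on her interests, her activity and the pressure of her neighbors. The theorem announced in their abstract [1, Theorem 2] is that this problem is NP-hard.

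Their proof follows the usual route through set cover:

- it builds a network with one node per set and one node per element;
- it computes the activation probabilities on that network;
- it translates between families of sets and sets of initial diffusers. Initial diffusers placed on element nodes must also be accounted for here, a case that [1] leaves implicit.

We show that the construction and the translation can both be dropped. The social network is the input graph itself, and the initial diffusers are themselves the solution sought. Both directions of the reduction are then the equality case of one inequality.

Section 2 discusses earlier proofs and Section 3 defines the models. Section 4 gives the proof, followed by two complements on which it does not depend. Section 5 concludes.

## 2. Related work

The two standard patterns for proving hardness of IM are due to Kempe, Kleinberg and Tardos [2]. In the first, used for the independent cascade model, a set cover instance is turned into its incidence graph. This is the pattern adapted in [1]. In the second, used for the linear threshold model, a vertex cover instance is kept as it is, with each edge oriented both ways. It also appears in [3], with thresholds equal to the degrees. Our proofs follow the second pattern, and Section 4.1 is a logistic version of these two threshold reductions.

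The link between domination and diffusion over a bounded number of steps is folklore. Zehmakan [4], for instance, uses $t$-hop dominating sets to prove hardness of a seed selection problem in a majority model. We claim no novelty for this link.

For the user-centered models, influence maximization is also discussed in the earlier papers [5,6], of which we have seen only the abstracts. The only hardness proof that we know is the one in [1], and we borrow from it the idea of setting all weights to zero. In these models, no user other than an initial diffuser is ever active with probability 1, so one cannot ask that everybody be activated, as the threshold reductions do. Our observation is that one can ask instead that nobody miss a chance to diffuse. Whatever the horizon, this is decided at the first time step.

## 3. Notations and problem statement

### 3.1. Notations

We recall the models of [1] for a fixed content $q$. Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph on $N$ users.

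- $\mathcal B(v)$ is the set of in-neighbors of $v$. An undirected graph is viewed as a social graph by orienting each edge both ways.
- The weights of the model are $\lambda_0$ and $\lambda_1,\lambda_2,\lambda_3\ge0$. Its thresholds are $\theta_s,\theta_w$, and its decay is $\delta\in[0,1]$.
- User $v$ has a profile $p^v$ and an activity $Act(v)$. With $sim$ the cosine similarity, they enter only through
$$a_v=\lambda_0+\lambda_1\,(sim(p^v,q)-\theta_s)+\lambda_2\,(Act(v)-\theta_w).$$
- $\ell(x)=1/(1+e^{-x})$ is the logistic function.

Given a set $A$ of initial diffusers, the model tracks four non-negative quantities for each user $v$:

- the social pressure $SP(v,t)$ on her;
- her probability $P(v,t)$ of diffusing at time $t$ if she has not yet done so;
- her probability $P(v,\le t)$ of having diffused by time $t$;
- her influence $\rho(v,t)$ on her neighbors.

Initially, $P(v,\le0)=\rho(v,0)$ equals 1 if $v\in A$ and 0 otherwise. For $t\ge0$:

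$$SP(v,t)=\sum_{u\in\mathcal B(v)}\rho(u,t),\tag{1}$$

$$P(v,t+1)=\begin{cases}\ell\big(a_v+\lambda_3\,SP(v,t)\big)&\text{if }SP(v,t)>0,\\0&\text{otherwise,}\end{cases}\tag{2}$$

$$1-P(v,\le t+1)=\big(1-P(v,\le t)\big)\big(1-P(v,t+1)\big),\tag{3}$$

$$\rho(v,t+1)=\delta\,\rho(v,t)+\big(1-P(v,\le t)\big)P(v,t+1).\tag{4}$$

This is the DRUC model. RUC is the case $\delta=1$, in which $\rho(v,t)=P(v,\le t)$.

### 3.2. Problem statement

As in [1], influence is measured at a given finite horizon $T\ge1$, by $\sigma(A,T)=\sum_vP(v,\le T)$. By Eq. (3),

$$\sigma(A,T)=N-\sum_{v\notin A}\ \prod_{t=1}^{T}\big(1-P(v,t)\big).\tag{5}$$

The problems $IM(\kappa,RUC)$ and $IM(\kappa,DRUC)$ ask for a set $A$ of $\kappa$ users that maximizes $\sigma(A,T)$, where $\kappa$ is part of the input. Their decision versions ask whether a given value $\mathcal Q$ can be reached.

A set $A$ of vertices of an undirected graph is a *dominating set* if every vertex outside $A$ has some neighbor in $A$. It is a *vertex cover* if every vertex outside $A$ has all its neighbors in $A$. Given a graph and $\kappa\le N$, it is NP-complete to decide whether there is a dominating set of size $\kappa$ [7, problem GT2], and likewise for a vertex cover [8]. Both properties survive the addition of vertices, so "size $\kappa$" and "size at most $\kappa$" give the same question.

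## 4. Influence maximization (IM)

**Theorem 1.** *$IM(\kappa,RUC)$ and $IM(\kappa,DRUC)$ are NP-hard, as are their decision versions. This holds for every fixed finite horizon $T\ge1$ and every fixed decay $\delta\in(0,1]$, even on undirected graphs with all weights zero.*

**Proof.** Let $(\mathcal G,\kappa)$ be an instance of dominating set, and run the model on $\mathcal G$ with all weights zero. The factor $1-P(v,t)$ in Eq. (5) is $1/2$ if $SP(v,t-1)>0$, and 1 otherwise. Hence every set $A$ of $\kappa$ users satisfies

$$\sigma(A,T)\ \le\ \mathcal Q:=N-(N-\kappa)\,2^{-T},\tag{6}$$

with equality if and only if $SP(v,t)>0$ for all $v\notin A$ and $0\le t<T$. At $t=0$, this condition says that $A$ is dominating. It then holds at every $t$, because $\rho(u,t)=\delta^t>0$ for $u\in A$.

So $\mathcal G$ has a dominating set of size $\kappa$ if and only if $\mathcal Q$ can be reached, and in that case every optimal set is dominating. □

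The case $\delta=1$ gives Theorem 2 of [1]. The horizon may also grow polynomially with $N$, since $\mathcal Q$ has $O(T+\log N)$ bits. Allowing fewer than $\kappa$ initial diffusers changes nothing, since (6) is then strict. The degenerate decay $\delta=0$, which is not needed for the theorem of [1], is treated in Appendix A.

### 4.1. Starting from vertex cover

The proof in [1] starts from one of Karp's 21 problems, and dominating set is not among them. One may therefore wonder whether we have merely moved the auxiliary network into the hardness proof for dominating set. The following variant starts from Karp's vertex cover problem and still needs no such network.

**Property 1.** *Consider RUC with $\lambda_3>0$ and a finite horizon $T\ge1$, on an undirected graph without isolated vertices. Suppose that $a_v+\lambda_3\deg(v)$ has the same value $c$ for all users. Then every set $A$ of $\kappa$ users satisfies*
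$$\sigma(A,T)\le N-(N-\kappa)\big(1-\ell(c)\big)^T,$$
*with equality if and only if $A$ is a vertex cover.*

**Proof.** Since $\rho\le1$, we have $SP(v,t)\le\deg(v)$. As $\ell$ is strictly increasing, each factor in Eq. (5) is at least $1-\ell(c)>0$, which gives the bound. Equality holds if and only if $SP(v,t)=\deg(v)$ for all $v\notin A$ and $0\le t<T$. At $t=0$, this says that $A$ is a vertex cover. It then holds at every $t$, because $\rho(u,t)=1$ for $u\in A$. □

Any vertex cover instance, once its isolated vertices are discarded, meets the hypothesis with $\lambda_3=1$ and $a_v=-\deg(v)$. Then $c=0$, and the bound is again the value $\mathcal Q$ of Eq. (6).

To obtain these $a_v$ from actual profiles, let $q$ and each $p^v$ be 0/1 vectors of length $2N$ with $N$ ones, where $p^v$ shares exactly $N-\deg(v)$ ones with $q$. Then $sim(p^v,q)=1-\deg(v)/N$, and one takes $\lambda_0=N(\theta_s-1)$, $\lambda_1=N$ and $\lambda_2=0$.

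### 4.2. Arbitrary weights

The weights learned from data in [1] are not zero, so it is natural to ask whether hardness depends on that choice. It does not. We use two known results: on cubic (3-regular) planar graphs, both vertex cover [9] and dominating set [10] remain NP-hard.

**Theorem 2.** *Fix any weights $\lambda_0$ and $\lambda_1,\lambda_2,\lambda_3\ge0$, any thresholds and any finite horizon $T\ge1$. Finding an optimal set for $IM(\kappa,RUC)$ is NP-hard on undirected cubic planar graphs, even when all users have the same profile and activity.*

**Proof.** With identical users, all the $a_v$ have a common value $a$.

If $\lambda_3>0$, Property 1 applies with $c=a+3\lambda_3$. An optimal set is therefore a vertex cover if and only if a vertex cover of size $\kappa$ exists.

If $\lambda_3=0$, the proof of Theorem 1 applies with the factor $1/2$ replaced by $1-\ell(a)\in(0,1)$. An optimal set is therefore dominating if and only if a dominating set of size $\kappa$ exists. □

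## 5. Conclusion

The hardness theorem of Lagnier, Gaussier and Kawala follows from the equality case of inequality (6). Compared with the original proof:

1. no network is constructed, and there is only one kind of node;
2. no translation between solutions is needed, and both directions are obtained at once;
3. at every finite horizon, the argument covers undirected graphs and, for RUC, every fixed choice of weights.

Our argument does not settle DRUC with $\delta<1$ when both a weight $\lambda_3>0$ and a horizon $T\ge2$ are prescribed. In that case the pressure of the initial diffusers fades, and the first step no longer determines whether the later ones are optimal.

## Appendix A. The decay $\delta=0$

We show that Theorem 1 also holds for $\delta=0$. Given a dominating set instance $(\mathcal G,\kappa)$, let $\mathcal G'$ be the graph on $\mathcal N\times\{1,2,3\}$ in which distinct vertices $(u,i)$ and $(v,j)$ are adjacent when $u=v$ or $uv$ is an edge of $\mathcal G$. Run the model on $\mathcal G'$ with zero weights. Inequality (6) holds with $3N$ in place of $N$, with equality if and only if $SP(x,t)>0$ for all $x\notin A$ and $0\le t<T$.

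If equality holds, the condition at $t=0$ shows that $A$ dominates $\mathcal G'$. Its projection to $\mathcal N$ then dominates $\mathcal G$ and has at most $\kappa$ vertices.

Conversely, let $D$ be a dominating set of $\mathcal G$ of size $\kappa$, and let $A=D\times\{1\}$. Every $x\notin A$ has a neighbor in $A$, so $SP(x,0)>0$. Suppose that $SP(x,t)>0$ for all $x\notin A$. By Eqs. (2)–(4),
$$\rho(x,t+1)=\tfrac12\big(1-P(x,\le t)\big)\ge2^{-t-1}>0\qquad\text{for all }x\notin A.$$
Every $x=(v,i)\notin A$ has a neighbor outside $A$, namely $(v,2)$ or $(v,3)$, so $SP(x,t+1)>0$. By induction, equality holds in (6). □
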